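\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\trdeg}{trdeg}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Globally Signed Angle Rigid Graphs on the Sphere and the Hyperbolic Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Euclidean plane, the signed angles at the vertices of a connected graph can be converted into bearings, and they fix a generic shape exactly when the graph has a spanning Laman subgraph. This conversion depends on flatness. This paper determines the graphs whose signed angles fix every generic configuration, up to isometry, on the sphere and on the hyperbolic plane. The condition is the same for both surfaces and can be tested in polynomial time. It holds for every 3-edge-connected graph, and for some $n$-vertex graphs with $\lceil(3n-3)/2\rceil$ edges, whereas the Euclidean plane requires $2n-3$ edges and leaves the size undetermined. The method also settles the uniqueness problem for exact, incomplete common-line data in cryo-electron microscopy. For $n\ge3$ images with generic viewing directions, the orientations are determined up to rotation and handedness if and only if the graph of known common lines is a triangle, or is 2-connected, has no cut consisting of two disjoint edges, and has strength greater than $3/2$.
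\end{abstract}

\section{Introduction}

Rigidity theory asks which local measurements determine the geometry of a network. For distances in the plane, generic local rigidity is described by Laman graphs, and generic global rigidity by the conditions of Hendrickson \cite{hendrickson}, whose sufficiency was proved in \cite{connelly,jj05}. For bearings the constraints are linear, and the local and global questions have the same answer \cite{zhao}.

Angles are attractive because they can be measured without a common coordinate frame \cite{jing,chen,dewar}. Huang and Jing \cite{huang} showed that signed angle rigidity in the plane is equivalent to bearing rigidity when all angles at the vertices are used. Laman graphs therefore govern both local and global signed angle rigidity. The same graphs have since been shown to govern unsigned angles for generic configurations \cite{huang26}, and angles have been related to body-frame bearings in Euclidean spaces \cite{presenza}.

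A signed angle makes sense on any oriented surface, and horizontal angles on the Earth are the classical example. The argument of \cite{huang}, however, carries one reference direction consistently through the whole graph, which curvature forbids. Recent work on curved surfaces \cite{hyperbolic,himmelmann} treats distance constraints. For signed angles, spherical polarity turns each vertex into a rod and each edge into a pin joining two rods. The \emph{infinitesimal} rigidity of such structures is known from the work of Whiteley \cite{whiteley} and of Jackson and Jord\'an \cite{jj08}. The global rigidity theorem for pinned bodies \cite{jkt} assumes generic pins, so it does not apply when all pins of a body are collinear. To our knowledge, the global problem has been open.

The same equations arise in cryo-electron microscopy, where images are oriented from their common lines. Three generic images with all their common lines determine their orientations up to rotation and handedness \cite{vg,vanheel}, and the case of complete data is well studied \cite{singer,dynerman}. We know of no earlier characterization of the incomplete sets of common lines that suffice.

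The contributions are as follows. (i) We characterize the graphs that are globally signed angle rigid at every generic configuration on the sphere or the hyperbolic plane; see Theorem \ref{th:global}. (ii) We deduce that 3-edge-connectivity suffices, and that the least possible number of edges is $\lceil(3n-3)/2\rceil$; see Corollary \ref{co:count}. (iii) We show that this number of edges already gives \emph{local} uniqueness near any point of nonzero curvature on any smooth surface, once one position and one direction are fixed; see Theorem \ref{th:surface}. (iv) We characterize the graphs of common lines that determine generic orientations; see Theorem \ref{th:lines}.

Section \ref{sec:pre} sets up the problem. Sections \ref{sec:local} and \ref{sec:global} treat infinitesimal and global rigidity. Section \ref{sec:app} gives the applications and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

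Notations: $\G=(\V,\E)$ is a connected simple graph with $n$ vertices, and $ij$ denotes an edge. In the theorems and corollaries, $n\ge3$. The subgraph induced by $X$ is $\G[X]$. For a partition $\cP$ of $\V$, the number of edges between different parts is $e(\cP)$, and $\G/\cP$ is the multigraph formed by these edges on the set of parts. A \emph{block} is a maximal 2-connected subgraph or a bridge. The field generated by the coordinates of $p$ is $\Q(p)$, and $p_X$ is the restriction of $p$ to $X$.

\section{Preliminaries}\label{sec:pre}

\subsection{Signed Angle Rigidity on Curved Surfaces}

Fix $\kappa\in\{1,-1\}$ and equip $\R^3$ with the form
\[
\ip uv=u^0v^0+\kappa(u^1v^1+u^2v^2).
\]
Let $\Sigma=\{z:\ip zz=1\}$, with $z^0>0$ if $\kappa=-1$. Thus $\Sigma$ is the sphere or the hyperbolic plane. Its orientation-preserving isometries form a 3-dimensional matrix group $\bG$.

Define $u\times v$ by $\ip{u\times v}{w}=\det(u,v,w)$. The Lie algebra of $\bG$ consists of the maps $z\mapsto\omega\times z$. The \emph{half-turn} about $z\in\Sigma$ is
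\[
H_zv=2\ip zv z-v .
\]
It belongs to $\bG$ and equals $-I$ on the plane $z^\perp$. We call $(1,0,0)$ the origin. In the chart $z\mapsto(z^1/z^0,z^2/z^0)$, geodesics are straight lines.

A \emph{configuration} is a point $p\in\Sigma^n$ with $p_i\ne\pm p_j$ for all $ij\in\E$. Edges are drawn as shortest geodesics. A configuration is \emph{generic} if its $2n$ chart coordinates are algebraically independent over $\Q$. Almost every configuration is generic. We write
\[
\nu_{ij}=p_i\times p_j,\qquad W_i=p_i^\perp,\qquad H_i=H_{p_i}.
\]
The ray through $\nu_{ij}$ represents the oriented geodesic from $p_i$ to $p_j$.

As in \cite{huang}, $\alpha_{ijk}\in\R/2\pi\mathbb Z$ is the counter-clockwise angle at $p_j$ from the edge $ji$ to the edge $jk$. The function $S_\G(p)$ lists all these angles.

\begin{definition}
A framework $(\G,p)$ is \emph{infinitesimally signed angle rigid} (ISAR) if the differential of $S_\G$ at $p$ has rank $2n-3$. It is \emph{globally signed angle rigid} (GSAR) if $S_\G(q)=S_\G(p)$ implies $q=gp$ for some $g\in\bG$.
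\end{definition}

There is no scaling on $\Sigma$, so a GSAR framework has a determined size.

\subsection{Frame Solutions}

In place of a common reference direction, we use one isometry for each vertex.

\begin{definition}
A \emph{frame solution} of $(\G,p)$ is a family $R\in\bG^n$ with
\begin{equation}\label{eq:frame}
R_i\nu_{ij}=R_j\nu_{ij},\qquad ij\in\E .
\end{equation}
It is \emph{positive} if $R_ip_i\times R_jp_j$ is a positive multiple of $R_i\nu_{ij}$ for every edge. A \emph{weak solution} is a family that satisfies each equation in (\ref{eq:frame}) up to sign.
\end{definition}

\begin{lemma}\label{le:frame}
The formula $q_i=R_ip_i$ gives a bijection between positive frame solutions and configurations $q$ with $S_\G(q)=S_\G(p)$. Hence $(\G,p)$ is GSAR if and only if every positive frame solution is constant.
\end{lemma}
\begin{IEEEproof}
The angles of $p$ and $q$ at $i$ agree exactly when some $R_i\in\bG$ maps $p_i$ to $q_i$ and each edge direction at $p_i$ to the corresponding direction at $q_i$. Such an $R_i$ is unique. The condition on the edge $ij$ says that $R_i\nu_{ij}$ is a positive multiple of $q_i\times q_j$. Imposing it at both ends gives (\ref{eq:frame}) and positivity, because $R_i$ and $R_j$ preserve $\ip{\nu_{ij}}{\nu_{ij}}\neq0$. The converse is immediate.
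\end{IEEEproof}

The linearization of (\ref{eq:frame}) at the identity says that $\omega_i-\omega_j$ is parallel to $\nu_{ij}$, that is,
\begin{equation}\label{eq:lin}
\ip{\omega_i-\omega_j}{p_i}=\ip{\omega_i-\omega_j}{p_j}=0,\qquad ij\in\E .
\end{equation}
Let $\cK$ be the solution space of (\ref{eq:lin}). A velocity field preserves the angles at $i$ to first order exactly when all edges at $i$ turn at a common rate. That rate and the velocity of $p_i$ together specify $\omega_i$. Thus $\cK$ is isomorphic to the kernel of the differential of $S_\G$, which therefore has rank $2n-\dim\cK$.

\subsection{Partition Counts}

The \emph{excess} of a partition of the vertices of a multigraph is
\[
\ex(\cP)=2e(\cP)-3(|\cP|-1).
\]

\begin{definition}
A multigraph is \emph{braced} if $\ex(\cP)\ge0$ for all $\cP$, and \emph{overbraced} if $\ex(\cP)>0$ whenever $|\cP|\ge2$. It is \emph{sparse} if each subgraph with $k\ge1$ vertices and $e$ edges has $2e\le3(k-1)$. It is \emph{tight} if it is sparse and equality holds for the whole multigraph.
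\end{definition}

The minimum of $e(\cP)/(|\cP|-1)$ over $|\cP|\geq2$ is known as the \emph{strength}. So ``braced'' and ``overbraced'' mean strength at least $3/2$ and greater than $3/2$, respectively. A single vertex has all four properties. We apply these terms to vertex sets through their induced subgraphs.

\begin{lemma}\label{le:count}
(i) The union of two braced graphs with a common vertex is braced. If the parts of $\cP$ and the quotient $\G/\cP$ are braced, so is $\G$. Both statements also hold for ``overbraced''.

(ii) A tight multigraph is simple and braced, and remains tight when a tight subgraph is contracted.

(iii) A minimal non-sparse multigraph $\cH$ is overbraced and has a vertex $v$ of degree two such that $\cH-v$ is tight.
\end{lemma}
\begin{IEEEproof}
(i) Merging all parts of a partition that meet a braced set cannot increase the excess. If the set is overbraced and meets several parts, the excess strictly decreases. Apply this to each of the given sets in turn.

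(ii) These statements follow by adding and subtracting the defining counts.

(iii) Let $\cH$ have $k$ vertices and $e$ edges. By minimality, $3k-2\le2e\le3k-1$, so some vertex $v$ has degree at most two. The graph $\cH-v$ is sparse, and twice its number of edges is at least $2e-4\ge3(k-2)$. Hence it is tight and $v$ has degree two. The parts of any nontrivial partition are sparse, so its excess is positive.
\end{IEEEproof}

The maximal overbraced vertex sets of $\G$ are called its \emph{cores}. By (i) they partition $\V$, and by (i) and (iii) the quotient by this partition is sparse.

\section{Graphs for Infinitesimal Signed Angle Rigidity}\label{sec:local}

\subsection{Constant Curvature}

The rank formula in this subsection is, in dual form, the theorem of \cite{jj08}. We derive it from the following theorem because the derivation gives an extra statement needed later.

\begin{lemma}[Whiteley \cite{whiteley}]\label{le:whiteley}
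Let $x_i$, $i\in V$, be generic points of $\R^2$, and let $\mathcal I\subseteq V\times F$ for a finite set $F$. Consider the equations $h_i=f_P(x_i)$, $(i,P)\in\mathcal I$, in unknown numbers $h_i$ and affine functions $f_P$. They are linearly independent if and only if
\[
|\mathcal I'|\le|V'|+3|F'|-3
\]
for every nonempty $\mathcal I'\subseteq\mathcal I$, where $V'$ and $F'$ are the projections of $\mathcal I'$.
\end{lemma}

\begin{lemma}\label{le:rank}
Let $p$ be generic. Let $\cP^*$ be the partition in which $i$ and $j$ share a part when $\omega_i=\omega_j$ for all $\omega\in\cK$. Then
\[
\dim\cK=3-\ex(\cP^*)=3-\min_\cP\ex(\cP).
\]
Moreover, if $\ip{\omega_a-\omega_b}{p_a}=0$ for all $\omega\in\cK$, then the part containing $b$ contains $a$ or a neighbor of $a$.
\end{lemma}
\begin{IEEEproof}
Write $\omega_P$ for the common value of $\omega$ on $P\in\cP^*$. Let $\mathcal I$ consist of the pairs $(i,P)$ such that $\ip{\omega_i-\omega_P}{p_i}$ vanishes on $\cK$. It contains the set $\mathcal I_0$ of pairs in which $P$ contains $i$ or a neighbor of $i$. In the chart, $\ip{\omega_P}{z}/z^0$ is an affine function. For both $\mathcal I$ and $\mathcal I_0$, the solution space of the system in Lemma \ref{le:whiteley} is thereby identified with $\cK$.

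Suppose that the system for $\mathcal I$ is dependent, and take a minimal $\mathcal I'$ violating the count. Then $|F'|\ge2$, and the equations of $\mathcal I'$ have rank at least $|V'|+3|F'|-3$. They therefore force all $f_P$, $P\in F'$, to coincide, contrary to the definition of $\cP^*$. So the system is independent. In particular $\mathcal I=\mathcal I_0$, which is the last claim.

If $i$ has two neighbors $j,k$ in one part $P$, then $\omega_i-\omega_P$ is orthogonal to the basis $p_i,p_j,p_k$, so $i\in P$. Hence $|\mathcal I_0|=n+2e(\cP^*)$ and
\[
\dim\cK=n+3|\cP^*|-|\mathcal I_0|=3-\ex(\cP^*).
\]
For any $\cP$, counting the solutions that are constant on its parts gives $\dim\cK\ge3-\ex(\cP)$.
\end{IEEEproof}

\begin{theorem}\label{th:local}
A generic framework $(\G,p)$ on $\Sigma$ is ISAR if and only if $\G$ is braced. If $\G$ is not braced, every configuration near a generic one has a nontrivial continuous deformation preserving $S_\G$.
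\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{le:rank} and the constant rank theorem.
\end{IEEEproof}

\subsection{Arbitrary Nonzero Curvature}

The saving over Laman's count does not need constant curvature.

\begin{theorem}\label{th:surface}
Let $o$ be a point of nonzero curvature on a smooth oriented Riemannian surface. Let $\G$ be braced and let $x_1,\dots,x_n$ be generic points of the tangent plane at $o$. For all small $\varepsilon>0$, the configuration $p_i=\exp_o(\varepsilon x_i)$ is locally uniquely determined by its signed angles, the point $p_1$, and the direction of one edge at $p_1$.
\end{theorem}
\begin{IEEEproof}
Consider velocities $v_i$ that preserve these data to first order. Let $\varepsilon w_i$ be the common covariant turning rate of the edges at $i$, so that $v_1=0$ and $w_1=0$. Along an edge $ij$ of length $\ell$, the normal displacement $J$ satisfies the Jacobi equation $J''+KJ=0$, where $K$ is the curvature. Its end values are the normal components of $v_i$ and $v_j$, and $J'(0)=\varepsilon w_i$, $J'(\ell)=\varepsilon w_j$. Thus
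\begin{align*}
J(\ell)-J(0)&=O(\varepsilon^2),\\
w_j-w_i&=-K(o)(\ell/\varepsilon)J(0)+O(\varepsilon),
\end{align*}
where the error terms are linear in $(v,w)$.

In normal coordinates, put
\[
f_i(x)=w_i-K(o)\,v_i\cdot(x-x_i)^\perp,
\]
where $\perp$ here denotes a quarter-turn. As $\varepsilon\to0$, the two equations converge to a pair equivalent to $f_i(x_i)=f_j(x_i)$ and $f_i(x_j)=f_j(x_j)$. This is (\ref{eq:lin}) written in the chart. By Lemma \ref{le:rank}, all $f_i$ equal $f_1=0$, and $K(o)\ne0$ gives $v=0$ and $w=0$. Full column rank persists for small $\varepsilon$, so the data map is an immersion at $p$.
\end{IEEEproof}

\section{Graphs for Global Signed Angle Rigidity}\label{sec:global}

\subsection{The Characterization}

In the Euclidean plane ISAR implies GSAR \cite{huang}. On $\Sigma$ this fails, and the following notions describe the difference.

\begin{definition}
A \emph{hinge} is an edge cut consisting of two edges with no common end. We write it as $\{ax,by\}$, with $a$ and $b$ on the same side.
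\end{definition}

\begin{definition}
A \emph{flip set} of a connected graph is a set $Z$ of at least two pairwise nonadjacent vertices such that each component left after deleting $Z$ either has only one neighbor in $Z$, or is attached to $Z$ by exactly the two edges of a hinge.
\end{definition}

\begin{definition}
Let $X,Y,Z$ be distinct parts of a partition of $\V$. Suppose there are edges $ux$, $xy$, $yw$ with $x\in X$, $y\in Y$ and $u,w\in Z$, where $u=w$ is allowed. Replacing the three parts by their union is an \emph{ear merge}.
\end{definition}

\begin{theorem}\label{th:global}
On the sphere, and likewise on the hyperbolic plane, $(\G,p)$ is GSAR for every generic $p$ if and only if
\begin{itemize}
\item[(C1)] no core induces a graph that has a flip set, and
\item[(C2)] the partition into cores can be reduced to $\{\V\}$ by ear merges.
\end{itemize}
If either condition fails, $(\G,p)$ fails to be GSAR on a nonempty open set of configurations.
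\end{theorem}

The proof occupies the next three subsections.

\subsection{Solutions on Overbraced Graphs}

Fix a weak solution $R$. For $g\in\bG$, let
\[
\V_g=\{i:R_i=g\ \text{or}\ R_i=gH_i\}.
\]
A set $\V_g$ with at least two vertices is a \emph{body}. A vertex has \emph{sign} $+1$ in this body if $R_i=g$, and sign $-1$ otherwise. We write $i\sim j$, and call $i$ and $j$ \emph{related}, if $i=j$ or if they lie in a common body.

\begin{lemma}\label{le:alg}
Let $p$ be the image of a generic configuration under an element of $\bG$, and let $R$ be a weak solution.

(i) The edges $ij$ with $R_ip_i=\pm R_jp_j$ form a forest.

(ii) If $\G$ is braced, all $R_i^{-1}R_j$ are algebraic over $\Q(p)$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:alg}.
\end{IEEEproof}

The key step is the next lemma. It concerns only two edges, but it constrains the solution inside both sets that they join. The device of moving one piece of a generic framework while a second solution stays fixed on the rest comes from distance rigidity \cite{jjs,tanigawa}.

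\begin{lemma}\label{le:two}
Let $p$ be generic and let $R$ be a weak solution. Let $U$ and $X$ be disjoint braced sets, and let $ax$ and $by$ be distinct edges with $a,b\in U$ and $x,y\in X$. Then $a\sim b$ and $x\sim y$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:two}.
\end{IEEEproof}

Call a hinge $\{ax,by\}$ \emph{matched} if $a\sim b$ and $x\sim y$. Repeated use of Lemma \ref{le:two} gives the following description.

\begin{lemma}\label{le:structure}
Let $\G$ be overbraced, let $p$ be generic, and let $R$ be a frame solution.

(i) Every edge joins related vertices or belongs to a matched hinge.

(ii) If $Z$ is a body, each component of $\G-Z$ either has only one neighbor in $Z$, or is attached to $Z$ by exactly the two edges of a matched hinge.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:structure}.
\end{IEEEproof}

\subsection{Proof of Sufficiency}

\begin{lemma}\label{le:ear}
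Let $p$ be generic and let $u,x,y,w$ be a path, or a triangle with $u=w$. In a frame solution with $R_u=R_w=I$, the pair $(R_x,R_y)$ has at most one possible value other than $(I,I)$. That value does not occur in a positive solution.
\end{lemma}
\begin{IEEEproof}
Let $m=R_x\nu_{xy}=R_y\nu_{xy}$. Since $R_x$ fixes $\nu_{ux}$ and $R_y$ fixes $\nu_{yw}$, the vector $m$ determines $R_x$ and $R_y$. It has the same norm as $\nu_{xy}$, and the same inner products with $\nu_{ux}$ and $\nu_{yw}$. Hence $m=\nu_{xy}$ or $m=S\nu_{xy}$, where $S$ is the reflection in the nondegenerate plane spanned by $\nu_{ux}$ and $\nu_{yw}$.

The first case gives $(I,I)$. In the second, $R_x$ and $S$ agree on $W_x$ and have opposite determinants, so $R_xp_x=-Sp_x$. Likewise $R_yp_y=-Sp_y$. Then $R_xp_x\times R_yp_y=-m$, which violates positivity.
\end{IEEEproof}

Assume (C1) and (C2), and let $R$ be a positive frame solution at a generic $p$. We first work in the subgraph induced by one core, and apply Lemma \ref{le:structure} to it.

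A vertex $i$ of sign $\epsilon_i$ in $\V_g$ satisfies $R_ip_i=gp_i$ and $R_i\nu_{ij}=\epsilon_ig\nu_{ij}$. By (\ref{eq:frame}), adjacent vertices of a body have the same sign. By positivity, that sign is $+1$.

We claim that any two vertices $a,b$ of any body $Z$ have the same sign. Use induction on the length of a shortest path between them. The claim is clear if the path is an edge or has an interior vertex in $Z$. Otherwise, by Lemma \ref{le:structure}(ii), its first and last edges form a matched hinge $\{ax,by\}$. Now
\[
\ip{R_a\nu_{ax}}{R_b\nu_{by}}=\ip{R_x\nu_{ax}}{R_y\nu_{by}}
\]
and $\ip{\nu_{ax}}{\nu_{by}}\ne0$. Hence $\epsilon_a\epsilon_b=\epsilon_x\epsilon_y$, where the signs on the right refer to the body containing $x$ and $y$. That product is $1$ by induction.

By Lemma \ref{le:structure}(ii), a body containing no edge would be a flip set. So (C1) implies that all signs are $+1$, and related vertices have equal isometries. At a matched hinge, $R_a=R_b$ and $R_x=R_y$ agree on both $\nu_{ax}$ and $\nu_{by}$, and so they coincide. Lemma \ref{le:structure}(i) now shows that $R$ is constant on the core.

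By Lemma \ref{le:ear}, ear merges preserve the property that $R$ is constant on each part. By (C2), $R$ is constant on $\V$, and Lemma \ref{le:frame} completes the proof. \hfill\IEEEQED

\subsection{Proof of Necessity}

Call a graph \emph{ambiguous at small scale} if, for every $\varepsilon>0$, there is a nonempty open set of its configurations with two properties. All points lie within distance $\varepsilon$ of the origin, and there is a nonconstant positive frame solution with $\|R_i-I\|<\varepsilon$ for all $i$.

\begin{lemma}\label{le:amb}
A connected graph is ambiguous at small scale in each of the following cases.

(i) It has a flip set.

(ii) It has a partition into at least three braced parts that admits no ear merge, and whose quotient is tight and has no proper tight subgraph with more than one vertex.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:amb}.
\end{IEEEproof}

Suppose that (C1) or (C2) fails. By Theorem \ref{th:local} we may assume that $\G$ is braced, so its quotient by the cores is tight.

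If (C1) fails, let $\cP$ be the partition into cores and let $U$ be a core with a flip set. If (C2) fails, perform ear merges until none is possible. Each merge contracts a triangle, so the parts stay braced and the quotient stays tight. Choose a minimal tight subgraph of the quotient with more than one vertex. It has at least three vertices. Merge its parts into one set $U$, and call the resulting partition $\cP$.

In both cases $U\in\cP$, the quotient $\G/\cP$ is tight, and $\G[U]$ is ambiguous at small scale. It remains to extend the ambiguity when $U\ne\V$.

By Theorem \ref{th:local}, the simple graph $\G/\cP$ has an ISAR configuration $\bar p$, and we may take $\bar p_U$ to be the origin. Consider (\ref{eq:frame}) on the edges between parts. The unknowns are one isometry for each part other than $U$. The parameters are $p$ and $(R_i)_{i\in U}$. Each edge gives two equations, since both sides of (\ref{eq:frame}) lie on the same quadric. By tightness, the system is square.

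Place every vertex of each part $P$ at $\bar p_P$, and set all isometries equal to $I$. The linearization is then (\ref{eq:lin}) for $(\G/\cP,\bar p)$ with $\omega_U=0$, which is nonsingular. By the implicit function theorem, all nearby parameter values admit a solution near the identity. It is positive on the edges between parts by continuity, and on the edges inside parts other than $U$ because it is constant there.

Thus, for small $\varepsilon$, the nonconstant solutions on $U$ extend to positive solutions on $\G$, for an open set of configurations. Every nonempty open set contains generic configurations. \hfill\IEEEQED

\subsection{Consequences}

\begin{corollary}\label{co:count}
On $\Sigma$, every 3-edge-connected graph is GSAR at all generic configurations. The least number of edges in an $n$-vertex graph that is GSAR at all generic configurations is $\lceil(3n-3)/2\rceil$.
\end{corollary}
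\begin{IEEEproof}
In a 3-edge-connected graph, $2e(\cP)\ge3|\cP|$ for $|\cP|\ge2$, so $\V$ is a core. There is no hinge, and a connected graph without a hinge has no flip set.

The lower bound follows from Theorem \ref{th:local}. To attain it, start from a triangle if $n$ is odd. If $n$ is even, start from $K_4$ minus an edge, which is overbraced and has no hinge. Then repeatedly attach a path with three edges and two new vertices, and apply Lemma \ref{le:ear}.
\end{IEEEproof}

\begin{example}
The Petersen graph has $15$ edges and no triangle. It is GSAR at every generic configuration on $\Sigma$, whereas ten vertices need $17$ edges in the Euclidean plane.

The graph $K_{2,3}$ is tight and has no triangle, so it violates (C2). It is generically ISAR, but is not GSAR on an open set.

Finally, take two vertices $a,b$ and four disjoint triangles $x_lz_ly_l$, and add the edges $ax_l$ and $by_l$. This graph is minimally non-sparse and hence overbraced. It violates (C1), since $\{a,b\}$ is a flip set.
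\end{example}

\begin{remark}
The condition of Theorem \ref{th:global} can be tested in polynomial time. Sparsity is tested by the $(3,3)$ pebble game \cite{lee} with every edge doubled. By Lemma \ref{le:count}, repeatedly contracting minimal non-sparse subgraphs produces the cores. The proof of necessity shows that ear merges may be made greedily.

For (C1), consider an overbraced graph, and call the two ends of a hinge on the same side \emph{partners}. Two hinges cannot share an edge, since three edges would then separate three parts. No hinge separates two partners, since four edges would then separate four parts. In each block $B$, form the classes generated by the partner relation of its hinges. A flip set exists if and only if, for some $B$ and some class $Z$ with $|Z|\ge2$, every edge of $B$ meeting $Z$ lies in a hinge.

Indeed, such a class lies on one side of every hinge. The far sides of its hinges are components of its complement, and any other component has one neighbor in $Z$ because $B$ is a block. Conversely, given a flip set, take a block containing one of its attaching hinges. The vertices of the flip set in that block form a union of such classes.
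\end{remark}

\section{Network Localization and Common Lines}\label{sec:app}

\subsection{Signed Angle-Based Localization}

An element of $\bG$ that fixes two distinct, non-antipodal points is the identity. Theorem \ref{th:global} therefore gives a curved counterpart of the localizability theorem in \cite{huang}.

\begin{corollary}
If a sensor network on $\Sigma$ has generic positions and its sensing graph satisfies (C1) and (C2), then its signed angles and any two anchors determine all positions.
\end{corollary}

\subsection{Orientation Recovery from Common Lines}

Let $\Sigma$ be the sphere and fix a unit vector $e_0$. An image with orientation $O_i\in SO(3)$ has viewing direction $p_i=O_ie_0$. The Fourier transforms of images $i$ and $j$ agree along the line spanned by $\nu_{ij}$. For $i<j$, this \emph{common line} appears in the two images as
\[
c_{ij}=O_i^\top\nu_{ij}/\|\nu_{ij}\|,\qquad c_{ji}=O_j^\top\nu_{ij}/\|\nu_{ij}\| .
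\]

\begin{problem}\label{pr:lines}
Given $c_{ij}$ and $c_{ji}$ for $ij\in\E$, find all $\hat O\in SO(3)^n$ with $\hat O_ic_{ij}=\hat O_jc_{ji}$ for every edge.
\end{problem}

The solutions are exactly $\hat O_i=R_iO_i$, where $R$ is a frame solution. Positivity is not required. The choices $R_i=g$ and $R_i=gH_i$ always occur. They represent a global rotation and a change of handedness, and we call them \emph{trivial}.

\begin{theorem}\label{th:lines}
Let the viewing directions be generic. Problem \ref{pr:lines} has only trivial solutions if and only if $\G$ is a triangle, or $\G$ is overbraced, 2-connected, and has no hinge.
\end{theorem}
\begin{IEEEproof}
Sufficiency. For a triangle, use Lemma \ref{le:ear}. Otherwise, Lemma \ref{le:structure}(i) provides a body $Z$. There is no cut vertex and no hinge, so Lemma \ref{le:structure}(ii) gives $Z=\V$. Adjacent vertices of a body have the same sign, and hence the solution is trivial.

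Necessity. See Appendix \ref{ap:lines}.
\end{IEEEproof}

Here the answer is the same at all generic configurations. In particular, three common lines per image suffice whenever they form a 3-connected graph.

\section{Conclusion}\label{sec:con}

We characterized the graphs whose signed angles determine every generic configuration on the sphere and the hyperbolic plane, and the graphs whose common lines determine generic orientations. Curvature removes the equivalence with bearings, lowers the required number of edges from $2n-3$ to $\lceil(3n-3)/2\rceil$, and separates local from global rigidity.

The results concern exact data and use all angles at the vertices. When (C1) or (C2) fails, Theorem \ref{th:global} gives ambiguity on an open set, and does not assert it at every generic configuration. Sensitivity to noise, distributed reconstruction, and global uniqueness under variable curvature are not treated here.

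\section{Appendix: Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma \ref{le:alg}}\label{ap:alg}

We use the standard fact that, at a generic point, the transcendence degree of the values of a family of algebraic functions equals the rank of their differential.

(i) A cycle of length $k$ has minimum excess $3-k$. By Lemma \ref{le:rank}, its $k$ angles have rank $k$, so their cosines are algebraically independent. Suppose that $R_ip_i=\pm R_jp_j$ along the cycle. Then all lines $\R R_i\nu_{ij}$ of the cycle lie in one plane, and consecutive lines meet at the angles of the cycle, up to sign and modulo $\pi$. A signed sum of these angles is therefore a multiple of $\pi$, a contradiction.

(ii) Assume $n\ge2$ and $R_1=I$. Choose $g\in\bG$ of transcendence degree three over $\Q(p,R)$. Let $F$ be the field generated by the points $q_i=gR_ip_i$ and the lines $\ell_{ij}=\R gR_i\nu_{ij}$, $ij\in\E$.

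Let the forest in (i) have $f$ edges. The points $q_i$ contribute at most $2(n-f)$ to $\trdeg F$. Each $\ell_{ij}$ is orthogonal to $q_i$ and $q_j$, so it contributes at most one for a forest edge and nothing otherwise. Thus $\trdeg F\le2n$.

The squared cosines of the angles of $p$ lie in both $F$ and $\Q(p)$. By Theorem \ref{th:local} they have transcendence degree $2n-3$. Hence $F(p)$ has transcendence degree at most three over $\Q(p)$.

Each $gR_i$ is algebraic over $F(p)$, since the images of $p_i$ and of one line $\R\nu_{ij}$ determine it up to two choices. As $gR_1=g$ already has transcendence degree three over $\Q(p,R)$, the family $R$ is algebraic over $\Q(p)$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{le:two}}\label{ap:two}

Put $M=R_a^{-1}R_b$ and $N=\pm R_x^{-1}R_y$, with the sign chosen so that
\begin{equation}\label{eq:bar}
\ip{p_a\times p_x}{(M-N)(p_b\times p_y)}=0 .
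\end{equation}
By Lemma \ref{le:alg}, $M$ is algebraic over $\Q(p_U)$. By symmetry it suffices to prove $a\sim b$, and we may assume $a\ne b$.

Let $\Pi$ be the orthogonal projection onto $W_a$. We shall show that
\begin{equation}\label{eq:mu}
\Pi Mv=\mu\Pi v\quad\text{for all }v\in W_b,
\end{equation}
with $\mu=\pm1$. This suffices. Indeed, after replacing $M$ by $MH_b$ if necessary, we have $\mu=1$. Then $\ip{Mv}{p_a}^2=\ip v{p_a}^2$ on $W_b$, so $M$ agrees on $W_b$ with $I$ or with $-H_a$. Thus the original $M$ lies in $\{I,H_b,H_aH_b,H_a\}$, which means $a\sim b$.

\emph{Case 1: $x=y$.} Here $N=\mu I$ with $\mu=\pm1$. The point $p_x$ is generic over $\Q(p_U,M)$, so (\ref{eq:bar}) remains true when $p_x$ is replaced by any $z\in\R^3$. Taking $z=u\times v$ for general $u\in W_a$ and $v\in W_b$ gives $\ip u{(M-\mu I)v}=0$. This is (\ref{eq:mu}).

\emph{Case 2: $x\ne y$.} We proceed in three steps.

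\emph{Step 1: Moving $X$.} Write $p_X=g_0p^\circ$, where $g_0\in\bG$, $p^\circ_x$ is the origin, and the last coordinate of $p^\circ_y$ is zero. Then $\trdeg\Q(p^\circ)\le2|X|-3$, so $g_0$ has transcendence degree three over $\Q(p_U,p^\circ)$. The family $g_0^{-1}R_ig_0$ is a weak solution of $(\G[X],p^\circ)$. By Lemma \ref{le:alg}, $g_0^{-1}Ng_0$ is algebraic over $\Q(p^\circ)$.

Consequently (\ref{eq:bar}), viewed as an equation in $g_0$, holds identically on the irreducible complex group $\bG_{\mathbb C}\cong SO(3,\mathbb C)$. That is,
\begin{equation}\label{eq:identity}
\ip{p_a\times gp_x}{(M-gNg^{-1})(p_b\times gp_y)}=0
\end{equation}
for all $g\in\bG_{\mathbb C}$. From now on all spaces are complexified, and the form is extended bilinearly.

If $gp_x=\pm p_a$, the first factor in (\ref{eq:identity}) vanishes, and its derivatives with respect to $g$ span $W_a$. Differentiating (\ref{eq:identity}) at such a $g$ gives
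\begin{equation}\label{eq:proj}
\Pi(M-gNg^{-1})(p_b\times gp_y)=0 .
\end{equation}

\emph{Step 2: Comparing coefficients.} Let $e_+,e_-$ be a basis of null vectors of $W_a$. Define $r_t\in\bG_{\mathbb C}$ by $r_tp_a=p_a$ and $r_te_\pm=t^{\pm1}e_\pm$. Fix $g_1$ with $g_1p_x=\pm p_a$, and put $z=g_1p_y$ and $N'=g_1Ng_1^{-1}$. Pairing (\ref{eq:proj}) for $g=r_tg_1$ with $e_+$ gives
\begin{equation}\label{eq:laurent}
\ip{e_+}{M(p_b\times r_tz)}=t^{-1}\ip{e_+}{N'(r_t^{-1}p_b\times z)} .
\end{equation}
The left side involves the powers $t,1,t^{-1}$, and the right side the powers $1,t^{-1},t^{-2}$. Both $p_b$ and $z$ have nonzero components along $e_+$ and $e_-$, because $\ip{p_a}{p_b}^2\ne1$ and $\ip{p_a}z^2=\ip{p_x}{p_y}^2\ne1$. The coefficients of $t$ and $t^{-2}$ therefore give
\[
\ip{e_+}{M(p_b\times e_+)}=0,\qquad \ip{e_+}{N'(e_+\times z)}=0 .
\]

The vector $p_b\times e_+$ spans the kernel of $\ip{e_+}{\cdot}$ on $W_b$, and $e_+\times z$ spans its kernel on $z^\perp$. Hence there are unique scalars $\mu_+$ and $\lambda_+$ with
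\begin{align*}
\ip{e_+}{Mv}&=\mu_+\ip{e_+}v, && v\in W_b,\\
\ip{g_1^{-1}e_+}{Nv}&=\lambda_+\ip{g_1^{-1}e_+}v, && v\in W_y .
\end{align*}
Now (\ref{eq:laurent}) reads $(\mu_+-\lambda_+)\ip{e_+}{p_b\times r_tz}=0$. The coefficient of $t^{-1}$ in the second factor is nonzero, since $\ip{p_a}{p_b}\ne0$. Thus $\mu_+=\lambda_+$. In the same way, $e_-$ gives scalars $\mu_-=\lambda_-$.

Let $s\in\bG_{\mathbb C}$ exchange $e_+$ and $e_-$ and send $p_a$ to $-p_a$. Replacing $g_1$ by $sg_1$ exchanges $\lambda_+$ and $\lambda_-$ and leaves $\mu_\pm$ unchanged. So all four scalars have a common value $\mu$. This proves (\ref{eq:mu}) for that $\mu$, together with its analogue for $N$, $W_x$ and $W_y$.

\emph{Step 3: The value of $\mu$.} Since $M$ preserves the form, (\ref{eq:mu}) gives
\[
\ip{Mv}{p_a}^2=(1-\mu^2)\ip vv+\mu^2\ip v{p_a}^2,\qquad v\in W_b .
\]
The quadratic form on the left has rank at most one. Taking the determinant of the right side yields
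\[
(1-\mu^2)\bigl(1-\mu^2\ip{p_a}{p_b}^2\bigr)=0 .
\]
The same equation holds with $\ip{p_x}{p_y}$ in place of $\ip{p_a}{p_b}$. These two numbers have different squares by genericity. Hence $\mu=\pm1$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{le:structure}}\label{ap:structure}

Let $\Lambda$ be the graph on $\V$ that joins distinct related vertices. We call its components \emph{clusters}.

\emph{Step 1: Inside a cluster.} Since $H_i\ne H_j$ for $i\neq j$, each edge of $\Lambda$ lies in $\V_g$ for exactly one $g$, its \emph{label}. Two labels at a vertex $i$ are equal or differ by right multiplication by $H_i$. A nonempty product of half-turns about distinct generic points is not the identity, so all labels on a cycle agree. Each body is a clique of $\Lambda$. It follows that the bodies are exactly the blocks of $\Lambda$.

Let $ij\in\E$ have both ends in one cluster, and suppose $i\not\sim j$. Take a shortest path $i,i_1,\dots,i_k,j$ in $\Lambda$. Its label changes at each interior vertex, so (\ref{eq:frame}) gives
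\[
H_{i_1}v=\pm\nu_{ij},\qquad v=H_{i_2}\cdots H_{i_k}\nu_{ij}\ne0 .
\]
Neither $v$ nor $\nu_{ij}$ involves $p_{i_1}$, while $H_zv$ is a nonconstant function of $z$. This contradicts genericity. So every edge of $\G$ inside a cluster joins related vertices.

\emph{Step 2: Edges between firm sets.} Enlarge $\G$ as follows. For each edge $ab$ of $\Lambda$, with label $g$, add $ab$ if it is missing, and add a new vertex $c$ adjacent to $a$ and $b$. Put $R_c=g$, and place the new vertices so that the configuration stays generic. This gives a weak solution on the enlarged graph.

Call a union of clusters \emph{firm} if, together with its new vertices, it is braced in the enlarged graph. A triangle is braced. By Lemma \ref{le:count}(i), every cluster is therefore firm, and so is any union of disjoint firm sets with a braced quotient.

We claim that if disjoint firm sets are joined by at least two edges, then they are joined by exactly two, and these have no common end. By Lemma \ref{le:two}, the ends on either side of any two such edges are related.

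Suppose that two of the edges are $ax$ and $ay$, with $x,y\in\V_g$. Then $g^{-1}R_a$ maps each of $\nu_{ax}$ and $\nu_{ay}$ to itself or its negative. The two signs agree because these vectors are not orthogonal. So $g^{-1}R_a=\pm I$ on $W_a$, and $a\in\V_g$. This is impossible, since $a$ and $x$ lie in different clusters.

Suppose next that there are three pairwise disjoint edges $a_lx_l$. By Step 1, the $a_l$ lie in one body $\V_g$ and the $x_l$ in one body $\V_{g'}$. The vectors $\nu_{a_lx_l}$ form a basis, and no two of them are orthogonal. Since $g^{-1}g'$ preserves each up to sign and has determinant one, $g=g'$. This is again impossible, and the claim follows.

\emph{Step 3: The clusters form a tree.} Start with the partition into clusters. Suppose that the current partition has at least two parts, all firm. Its excess is positive, so its quotient is not sparse. By Lemma \ref{le:count}, there are a part $X$, a firm union $U$ of other parts, and two edges $ax,by$ from $U$ to $X$.

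Lemma \ref{le:two} gives $a\sim b$ and $x\sim y$. Thus both edges join the same two clusters, and $a,b$ lie in a single part $Y$. By Step 2 these are the only edges between $X$ and $Y$, and they are disjoint. The set $X\cup Y$ is firm. Merge $X$ and $Y$, and repeat until one part remains.

This process shows that the quotient of $\G$ by the clusters is a tree with every edge doubled, and that each doubled edge is a matched hinge. With Step 1, this proves (i).

\emph{Step 4: The complement of a body.} Let $Z$ be a body in the cluster $C$. Deleting the edges of the block $Z$ from $\Lambda[C]$ leaves exactly one vertex of $Z$ in each component. For $i\in C$, let $\pi(i)$ be the vertex of $Z$ in the component of $i$. Related vertices that are not both in $Z$ have the same image under $\pi$.

Each branch of the tree at $C$ is attached by a matched hinge with ends $a,b\in C$. If $a,b\in Z$, let $\pi$ take a new value on that branch. Otherwise, let it take the value $\pi(a)=\pi(b)$.

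Now $\pi$ is constant along every edge of $\G$, except for edges inside $Z$ and the hinge edges of branches that received new values. Hence $\pi$ is constant on each component of $\G-Z$. If its value there is $a\in Z$, then $a$ is the only neighbor of the component in $Z$. Otherwise, the edges from the component to $Z$ belong to one matched hinge. This proves (ii). \hfill\IEEEQED

\subsection{Proof of Lemma \ref{le:amb}}\label{ap:amb}

(i) Place the flip set $Z$ near the origin. For a component attached by a hinge $\{ax,by\}$, choose a nearby point $o$ off the geodesic through $p_a$ and $p_b$. Place $p_x$ and $p_y$ nearby, so that $p_a$ lies strictly between $o$ and $p_x$, and $p_b$ lies strictly between $o$ and $p_y$. Place all remaining vertices at distinct points near the origin. These conditions are open, since $o$ is a transversal intersection of the geodesics of the two hinge edges.

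Put $c_i=o$ on such a component. Put $c_i=p_a$ when $i=a\in Z$, and on each component whose only neighbor in $Z$ is $a$. Define $R_i=H_0H_{c_i}$, where $H_0$ is the half-turn about the origin. This family is nonconstant on $Z$, and it tends to $I$ as the configuration shrinks.

Only the hinge edges need to be checked. Both $H_a$ and $H_o$ reverse the oriented geodesic through $o,p_a,p_x$, so (\ref{eq:frame}) holds on $ax$. Give these three points the arclength coordinates $0<s<s'$. Then $H_ap_a$ and $H_op_x$ have coordinates $s$ and $-s'$. In the reversed orientation, the second point is ahead of the first by $s+s'<\pi$. So the solution is positive on $ax$, and likewise on $by$.

(ii) \emph{Step 1: A mechanism.} The quotient is simple and has a vertex $X$ of degree two. Let its edges be $ax$ and $by$, with $x,y\in X$, and let $A$ and $B$ be the parts containing $a$ and $b$. We can arrange that $a$ has no neighbor in $B$ and $b$ has no neighbor in $A$.

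If there are more than three parts, this holds because the quotient has no triangle. If there are three, at most one part has both of its outgoing edges at the same vertex, as otherwise an ear merge is possible. In that case we choose $X$ so that neither $A$ nor $B$ is such a part.

Delete $X$, and give the remaining graph a generic configuration. Its partition has excess $-1$. By the assumption on tight subgraphs, every strictly coarser partition has larger excess. Since the parts are braced, Lemma \ref{le:rank} shows that this partition is $\cP^*$ and that $\dim\cK=4$.

The equations between the parts are therefore independent. The frame solutions near the identity that are constant on the parts and have $R_a=I$ form an analytic curve $R(t)$. It depends analytically on the configuration, and $R(0)$ is the identity. Write $R_b'(0)v=\omega\times v$. The last claim of Lemma \ref{le:rank} gives
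\begin{equation}\label{eq:off}
\ip\omega{p_a}\ne0,\qquad \ip\omega{p_b}\ne0 .
\end{equation}

The system (\ref{eq:lin}) is projectively invariant when the $\ip{\omega_i}{\cdot}$ are treated as covectors. After a rational projective transformation, which preserves genericity, we may assume that the configuration and a segment of the line $\omega^\perp$ are as near the origin as we wish.

\emph{Step 2: A nonconstant function with a critical point.} For $o\in\omega^\perp$, put
\[
\varphi_o(t)=\ip{p_a\times o}{(R_b(t)-I)(p_b\times o)} .
\]
We claim that $\varphi_o$ vanishes identically for at most two points $o$ of the segment. Otherwise it does so for all $o\in\omega^\perp$, because it is quadratic in $o$. By (\ref{eq:off}), the maps $o\mapsto p_a\times o$ and $o\mapsto p_b\times o$ identify $\omega^\perp$ with $W_a$ and $W_b$. Under these identifications, the bilinear form $\ip\cdot{(R_b(t)-I)\,\cdot}$ is alternating.

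Let $T(t):W_b\to W_a$ be $R_b(t)$ followed by orthogonal projection. The alternating forms on a plane are the multiples of one nondegenerate form. Hence $T(t)=T(0)+s(t)T_1$ with $T_1$ invertible. Moreover $s'(0)\ne0$, because $\omega\times W_b=\omega^\perp$ is a plane and so has a nonzero projection onto $W_a$.

On the other hand,
\[
\ip vv-\ip{T(t)v}{T(t)v}=\ip{R_b(t)v}{p_a}^2
\]
has rank at most one, so $\det(I-T(t)^*T(t))=0$ for all $t$. As a polynomial in $s$, this determinant has the coefficient $\det(T_1^*T_1)\ne0$ at $s^4$. This contradiction proves the claim.

\emph{Step 3: Restoring $X$.} Choose $o$ on the segment, off the geodesic through $p_a$ and $p_b$, with $\varphi_o\not\equiv0$. If $x=y$, put $p_x=o$. Otherwise put $p_x$ and $p_y$ at the midpoints of the segments from $p_a$ and $p_b$ to $o$. Place the rest of $X$ at distinct nearby points, and call the whole configuration $p^*$.

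For $p$ near $p^*$, define an analytic function $\psi$ by
\[
\ip{\nu_{ax}}{(R_b(t)-I)\nu_{by}}=t\,\psi(t,p).
\]
For the placement just described, and for any nearby choice of $o$, the value $\psi(0,p)$ is a nonzero multiple of $\det(p_a,p_b,o)\ip\omega o$. Thus $\psi(0,p^*)=0$. Moving $o$ off $\omega^\perp$ shows that the gradient of $\psi$ in $p$ is nonzero there.

In suitable local coordinates $p=(\tau,p')$, the equation $\psi=0$ therefore becomes $\tau=\theta(t,p')$ with $\theta$ analytic. Since $\psi(\cdot,p^*)\not\equiv0$, there are points of this hypersurface arbitrarily near $(0,p^*)$ with $t\ne0$ and $\partial_t\theta\ne0$. At these points the projection to $p$ is a local diffeomorphism. So an open set of configurations has a small root $t\ne0$.

At such a root, the pairs $(\nu_{ax},\nu_{by})$ and $(\nu_{ax},R_b(t)\nu_{by})$ have the same Gram matrix, which is nonsingular. Some $R_X\in\bG$ near $I$ maps the first pair to the second. Together with $R(t)$, it gives a nonconstant frame solution. This solution is positive by continuity. \hfill\IEEEQED

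\subsection{Proof of Necessity in Theorem \ref{th:lines}}\label{ap:lines}

If $\G$ is not braced, Theorem \ref{th:local} and Lemma \ref{le:frame} give nontrivial solutions near the identity.

If $c$ is a cut vertex, put $R_i=H_cH_i$ on one component of $\G-c$, and $R_i=I$ elsewhere. If $\{ax,by\}$ is a hinge, let $o$ be a common point of the great circles of its two edges. Put $R_i=H_oH_i$ on one side, and $R_i=I$ on the other. Each of these families satisfies (\ref{eq:frame}), is nonconstant, and takes the same value at two vertices. So it is nontrivial.

It remains to treat a braced graph that is neither overbraced nor a triangle. We adapt Hendrickson's argument \cite{hendrickson}. Choose a partition with at least two parts and excess zero. Some part $X$ has exactly two outgoing edges $ax$ and $by$, with $x,y\in X$. Let $\mathcal S$ be the compact real algebraic set of frame solutions on $\G-X$ that are constant on the parts and have $R_a=I$. Put
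\[
\varphi(R)=\ip{\nu_{ax}}{(R_b-I)\nu_{by}} .
\]
Every zero of $\varphi$ extends to a frame solution on $\G$ that is constant on $X$. The same holds for the linearized equations.

The system defining $\mathcal S$ has one more unknown than equations. Since $(\G,p)$ is ISAR, $d\varphi$ is injective on the solution space of its linearization at the identity. Hence $\mathcal S$ is a nonsingular arc near the identity, and $\varphi$ changes sign there.

Let $\Gamma$ be the irreducible component of $\mathcal S$ containing this arc. A real algebraic curve has an even number of half-branches at each point \cite[Section 9.5]{bcr}. Thus $\Gamma$ is topologically a finite graph with even degrees, and the arc lies on a cycle. The function $\varphi$ has a second zero on that cycle. If some part has more than one vertex, the resulting solution is nontrivial.

Suppose finally that all parts are single vertices. Then $2|\E|=3n-3$ and $n\ge5$. The graph $\G-X$ has at least $n-1$ edges, so it contains a cycle. The involution $\iota(R)_i=H_aR_iH_i$ preserves $\mathcal S$ and $\varphi$. At a fixed point of $\iota$, every $R_ip_i$ would equal $\pm p_a$, contrary to Lemma \ref{le:alg}(i). So $\iota$ acts freely.

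The quotient $(\Gamma\cup\iota\Gamma)/\iota$ is therefore also a finite graph with even degrees. The same argument gives a zero of $\varphi$ other than the identity and its image under $\iota$. It extends to a nontrivial solution on $\G$. \hfill\IEEEQED

\begin{thebibliography}{99}
\footnotesize
\bibitem{hendrickson} B. Hendrickson, ``Conditions for unique graph realizations,'' \emph{SIAM J. Comput.}, vol. 21, 1992.
\bibitem{connelly} R. Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol. 33, 2005.
\bibitem{jj05} B. Jackson and T. Jord\'an, ``Connected rigidity matroids and unique realizations of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 94, 2005.
\bibitem{zhao} S. Zhao and D. Zelazo, ``Bearing rigidity and almost global bearing-only formation stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{jing} G. Jing, G. Zhang, H. W. J. Lee, and L. Wang, ``Angle-based shape determination theory of planar graphs with application to formation stabilization,'' \emph{Automatica}, vol. 105, 2019.
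\bibitem{chen} L. Chen, M. Cao, and C. Li, ``Angle rigidity and its usage to stabilize multiagent formations in 2-D,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{dewar} S. Dewar, G. Grasegger, A. Nixon, Z. Rosen, W. Sims, M. Sitharam, and D. Urizar, ``Angular constraints on planar frameworks,'' arXiv:2403.16145, 2024.
\bibitem{huang} J. Huang and G. Jing, ``Signed angle rigid graphs for network localization and formation control,'' arXiv:2505.19945, 2025.
\bibitem{huang26} J. Huang, G. Jing, K. Zhao, and Y. Song, ``Equivalent graphical conditions for angle rigidity and angle-based network localization,'' arXiv:2611.02764, 2026.
\bibitem{presenza} J. F. Presenza, L. J. Colombo, J. I. Giribet, and I. Mas, ``Angle rigidity for pose estimation in time-varying multi-robot networks,'' arXiv:2604.11754, 2026.
\bibitem{hyperbolic} S. Dewar, A. La Porta, R. Monks, A. Nixon, K. Stokes, and J. Vermant, ``Rigidity on compact surfaces through hyperbolic symmetries,'' arXiv:2607.05023, 2026.
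\bibitem{himmelmann} M. Adrian-Himmelmann, ``Intrinsic rigidity of bar-and-joint frameworks on Riemannian manifolds,'' arXiv:2610.17004, 2026.
\bibitem{whiteley} W. Whiteley, ``A matroid on hypergraphs, with applications in scene analysis and geometry,'' \emph{Discrete Comput. Geom.}, vol. 4, 1989.
\bibitem{jj08} B. Jackson and T. Jord\'an, ``Pin-collinear body-and-pin frameworks and the molecular conjecture,'' \emph{Discrete Comput. Geom.}, vol. 40, 2008.
\bibitem{jkt} T. Jord\'an, C. Kir\'aly, and S. Tanigawa, ``Generic global rigidity of body-hinge frameworks,'' \emph{J. Combin. Theory Ser. B}, vol. 117, 2016.
\bibitem{vg} B. K. Vainshtein and A. B. Goncharov, ``Determination of the spatial orientation of arbitrarily arranged identical particles of unknown structure from their projections,'' \emph{Soviet Phys. Dokl.}, vol. 31, 1986.
\bibitem{vanheel} M. van Heel, ``Angular reconstitution: a posteriori assignment of projection directions for 3D reconstruction,'' \emph{Ultramicroscopy}, vol. 21, 1987.
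\bibitem{singer} A. Singer and Y. Shkolnisky, ``Three-dimensional structure determination from common lines in cryo-EM by eigenvectors and semidefinite programming,'' \emph{SIAM J. Imaging Sci.}, vol. 4, 2011.
\bibitem{dynerman} D. Dynerman, ``Semi-algebraic geometry of common lines,'' \emph{Res. Math. Sci.}, vol. 1, 2014.
\bibitem{jjs} B. Jackson, T. Jord\'an, and Z. Szabadka, ``Globally linked pairs of vertices in equivalent realizations of graphs,'' \emph{Discrete Comput. Geom.}, vol. 35, 2006.
\bibitem{tanigawa} S. Tanigawa, ``Sufficient conditions for the global rigidity of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 113, 2015.
\bibitem{lee} A. Lee and I. Streinu, ``Pebble game algorithms and sparse graphs,'' \emph{Discrete Math.}, vol. 308, 2008.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
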